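\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{introA}{Theorem \ref{thm:main}}
\newtheorem*{introB}{Theorem \ref{thm:chromatic}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BH}{\mathrm{BH}}

\begin{document}
\title{Colourings of fiber graphs\\ and Hadamard matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fiber graph of $n\times n$ contingency tables with all margins $r\ge n-1$ has clique number $n$. We ask whether, for large $r$, it is as easy to colour as $K_n$. For $p$ colours, where $p$ is a prime dividing $n$, we prove that the least proportion of monochromatic edges tends to that of $K_n$ if and only if there is a complex Hadamard matrix of order $n$ whose entries are roots of unity of $p$-power order. For large $r$, the chromatic number is $n$ when $n$ is a prime power, but it exceeds $n$ for $n=6$ and for almost all odd $n$. It is exactly $n+1$ for infinitely many $n$.
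\end{abstract}

\section{Introduction}

Fix $n\ge2$. The $n\times n$ tables of non-negative integers whose rows and columns all sum to $r$ form a graph $G(n,r)$, in which two tables are joined if they differ by a \emph{Markov move}
\[
e_{ij}+e_{kl}-e_{il}-e_{kj},\qquad i\ne k,\quad j\ne l.
\]
Here the $e_{ij}$ are the matrix units. Potka \cite{potka} showed that for $r>2$ the connectivity of this fiber graph meets its obvious bound, the minimum degree. We ask the corresponding question about colourings. For $r\ge n-1$ the largest cliques of $G(n,r)$ have $n$ vertices. \emph{Is a large fiber graph as easy to colour as $K_n$?} For example, every move changes $\sum ij\,u_{ij}$ modulo $3$ when $n=3$, so three colours suffice for $G(3,r)$. In general the answer depends on the arithmetic of $n$.

Let $m_d(G)$ be the least possible proportion of monochromatic edges when the vertices of $G$ are given $d$ colours. A \emph{Butson Hadamard matrix} $\BH(n,h)$ is an $n\times n$ matrix of $h$-th roots of unity with pairwise orthogonal rows. The main theorem connects these two notions.

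\begin{introA}
Let $p$ be a prime dividing $n$. If a $\BH(n,p^a)$ exists for some $a\ge1$, then $m_p(G(n,r))\to m_p(K_n)$ as $r\to\infty$. If none exists, then $\liminf_{r\to\infty} m_p(G(n,r))>m_p(K_n)$.
\end{introA}

The case $p=2$ concerns maximum cuts. The maximum cut of $G(n,r)$ has asymptotically the same density as that of $K_n$ for every $n$ if and only if a weak form of the complex Hadamard conjecture holds (Proposition \ref{prop:cut}).

The method also applies to the chromatic number $\chi$ and the independence number $\alpha$. Consider the following condition.
\begin{itemize}
\item[$(*)$] The number $n$ is odd and has distinct prime factors $p$ and $q$ such that $q$ has odd exponent in $n$ and even multiplicative order modulo $p$.
\end{itemize}

\begin{introB}
\leavevmode
\begin{enumerate}[{\normalfont (a)}]
\item If $n$ is a prime power and $r\ge n-1$, then $\chi(G(n,r))=n$.
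\item If $n=6$ or $n$ satisfies $(*)$, then $\limsup_{r\to\infty}\alpha(G(n,r))/|G(n,r)|<1/n$, and so $\chi(G(n,r))>n$ for all large $r$. The odd numbers that fail $(*)$ have density zero.
\item If $n=6$, or $n=16^b-1$ with $b\ge1$ and $5\nmid b$, then $\chi(G(n,r))=n+1$ for all large $r$.
\end{enumerate}
\end{introB}

We do not decide whether $n$ colours suffice for the remaining $n$. The first even one is $10$ and the first odd one is $39$. Our proofs of (b) and (c) give no explicit threshold for $r$.

These parameters of $G(n,r)$ do not seem to have been studied for general $r$. Hemmecke and Windisch \cite{hw} continued the study of connectivity, and Windisch \cite{windisch} gave a lower bound on the number of moves in a non-bipartite fiber graph. The colouring in (a) is the finite field colouring that Cioab\u{a}, Royle and Tan \cite{crt} used for flip graphs of perfect matchings. Our main contribution is in the lower bounds, which hold for arbitrary colourings.

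Their main tool is Lemma \ref{lem:key}. It rests on the dilation lemma from the theory of tilings, due in various forms to Tijdeman, Szegedy, Kari and Szabados, and others; see \cite[Lemma 3.1]{gt}. The closest earlier statement that we know is a theorem of Austin \cite[Theorem 1.3]{gt}: an integer Laurent polynomial that annihilates a nonzero bounded integer function vanishes at a character of finite order. For a single tile in $\Z$, zeros of prime power order appear in the work of Coven and Meyerowitz \cite{cm}. We need one character that works for many equations at once and whose order is a power of a prescribed prime.

\subsection{The basics of Hadamard matrices}

A \emph{complex Hadamard matrix} of order $n$ has entries of modulus one and satisfies $HH^*=nI$. The Fourier matrix is a $\BH(n,n)$, so every order occurs, but restricting the entries makes existence a hard problem. For each odd prime power $q$, Paley's construction gives either a real Hadamard matrix of order $q+1$ or a symmetric conference matrix $C$ of that order \cite{paley}. In the second case $C+\mathrm{i}I$ is a complex Hadamard matrix \cite{turyn}. Hence a $\BH(q+1,4)$ always exists. The \emph{complex Hadamard conjecture} asserts that there is a $\BH(n,4)$ for every even $n$; see \cite[Problem 8]{survey}.

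Call a colouring of $G(n,r)$ \emph{linear} if it has the form $u\mapsto\sum u_{ij}a_{ij}$, with the $a_{ij}$ in a finite abelian group. If the group has order $n$, such a colouring is proper for $r\geq n$ exactly when the difference of any two rows of $(a_{ij})$ lists every group element once. These matrices are generalised Hadamard matrices, and de Launey \cite{delauney} showed that they do not exist under condition $(*)$. Theorem \ref{thm:chromatic} extends this from linear colourings to all colourings. The distinction matters. For $n=6$ and $p=2$, the limit in Theorem \ref{thm:main} is attained because a $\BH(6,4)$ exists, whereas a linear colouring would need a real Hadamard matrix of order $6$. The appendix gives a similar example for proper colourings.

\subsection{Basic notation}

We write $|G|$ for the number of vertices of $G$. A \emph{$d$-colouring} of a set is any map to a set of $d$ colours. It is \emph{balanced} on a finite subset if the numbers of times that any two colours occur there differ by at most one. The $d$-colourings of $K_n$ with the fewest monochromatic edges are exactly the balanced ones. The notation $o(\cdot)$ refers to $r\to\infty$ with $n$ and $d$ fixed.

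Let $L=L_n$ be the lattice of integer $n\times n$ matrices with all row and column sums zero. Its group ring $\Z[L]$ consists of the finite sums $P=\sum_{v\in L}P_vX^v$ with $P_v\in\Z$. For a function $g$ on $L$, an integer $t$, and a homomorphism $\theta$ from $L$ to the units of a commutative ring, put
\[
(Pg)(y)=\sum_vP_v\,g(y+v),\qquad P^{(t)}=\sum_vP_vX^{tv},\qquad \theta(P)=\sum_vP_v\,\theta(v).
\]
For every prime $\ell$ we have $P^{(\ell)}\equiv P^\ell\pmod \ell$. A \emph{character} is a homomorphism from $L$ to the unit circle in $\C$.

\section{Colouring the fiber graphs}

For $1\le i<k\le n$ and $1\le j\le n$, let
\[
b^{ik}_j=e_{ij}-e_{kj}-e_{in}+e_{kn}\in L,
\]
so that $b^{ik}_n=0$. A \emph{block} is a set $\{y+b^{ik}_1,\dots,y+b^{ik}_n\}$, where $y$ is an integer matrix. Every move equals $b^{ik}_j-b^{ik}_l$ for exactly one choice of $i<k$ and $j\ne l$. Thus any two members of a block differ by a move, and two matrices that differ by a move lie in exactly one common block. A block determines $y$, $i$ and $k$.

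\begin{prop}\label{prop:basic}
For $r\ge n-1$, the clique number of $G(n,r)$ is $n$. For every $r$ and every prime power $q\ge n$, we have $\chi(G(n,r))\le q$.
\end{prop}

\begin{proof}
Let $J$ be the all-ones matrix and $\Pi$ a permutation matrix with a one in position $(2,n)$. The vertex $u=J-\Pi+(r-n+1)I$ has $u_{1n}\ge1$ and $u_{2j}\ge1$ for $j<n$. So the matrices $u+b^{12}_j$ form a clique of size $n$.

Let $\omega=e^{2\pi\mathrm{i}/n}$. To each vertex $u$ attach the unit vector whose coordinates, indexed by pairs $(\sigma,\rho)$ of permutations, are
\[
\frac1{n!}\,\omega^{\sum_{i,j}\sigma(i)\rho(j)u_{ij}}.
\]
For adjacent vertices, the inner product of these vectors is the average of $\omega^{st}$ over $1\le s,t\le n-1$, which is $-1/(n-1)$. The sum of the vectors of a clique of size $w$ therefore has squared length $w-w(w-1)/(n-1)$. Hence $w\le n$.

Finally, choose distinct $a_1,\dots,a_n\in\mathbb{F}_q$ and colour $u$ by $\sum a_ia_ju_{ij}$. A move changes the colour by $(a_i-a_k)(a_j-a_l)\ne0$.
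\end{proof}

The vectors in this proof show that Lov\'asz's theta bound on $\chi(G(n,r))$, and hence Hoffman's eigenvalue bound, never exceeds $n$. To go further, we pass from the fiber graphs to the lattice.

\begin{lem}\label{lem:transfer}
Let $d\ge2$.
\begin{enumerate}[{\normalfont (a)}]
\item If $L$ has a $d$-colouring that is balanced on every block, then $m_d(G(n,r))\to m_d(K_n)$. Otherwise $\liminf_r m_d(G(n,r))>m_d(K_n)$.
\item If $\limsup_r\alpha(G(n,r))/|G(n,r)|\ge1/n$, then some subset of $L$ meets every block of $L$ exactly once.
\end{enumerate}
\end{lem}

\begin{proof}
Let $V$ be the vertex set of $G(n,r)$. Its size $N=N(r)$ is a polynomial in $r$ \cite{stanley}. For fixed $R$, the number of vertices with all entries at least $R$ is $N(r-nR)=(1-o(1))N$. So for each finite $W\subset L$, all but $o(N)$ vertices $u$ satisfy $u+W\subset V$. In particular, $V$ contains $(1-o(1))\binom n2N$ blocks, and all but $o(N)$ vertices lie in exactly $n\binom n2$ of them. Since the degrees are bounded, these blocks partition all but $o(N)$ of the edges.

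\emph{Part (a).} Suppose that a $d$-colouring of $V$ is unbalanced on a proportion $\beta$ of the blocks in $V$. Its proportion of monochromatic edges is at least
\[
m_d(K_n)+\beta\Big/\binom n2-o(1),
\]
and it is $m_d(K_n)+o(1)$ if $\beta=0$. If a colouring $c$ of $L$ is balanced on every block, then $u\mapsto c(u-rI)$ has $\beta=0$. This proves the first assertion.

Now suppose that $\liminf_r m_d(G(n,r))\le m_d(K_n)$. Along a sequence of values of $r$, there are colourings of $V$ with only $o(N)$ unbalanced blocks. Fix blocks $B_1,\dots,B_s$ of $L$. Each unbalanced block has the form $u+B_t$ for at most $s$ vertices $u$. For large $r$ in the sequence, there is therefore a vertex $u$ such that $u+B_1,\dots,u+B_s$ all lie in $V$ and are balanced. Translating back gives a colouring that is balanced on $B_1,\dots,B_s$. By compactness of the space of $d$-colourings of $L$, some colouring is balanced on all blocks.

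\emph{Part (b).} An independent set $S$ meets each block at most once, so it meets $n\binom n2|S|-o(N)$ of the blocks in $V$. Along a sequence of values of $r$ we can take $|S|\ge(1/n-o(1))N$. Then all but $o(N)$ blocks in $V$ meet $S$ exactly once. The translation and compactness argument of part (a) finishes the proof.
\end{proof}

\begin{lem}\label{lem:key}
Let $p$ be a prime, and let $g\colon L\to\Z$ be a bounded function whose values are all congruent to $1$ modulo $p$. Then there are an integer $a\ge1$ and a character $\tau$ with $\tau^{p^a}=1$ such that $\tau(P)=0$ for every $P\in\Z[L]$ with $Pg=0$.
\end{lem}

\begin{proof}
Let $\mathfrak a$ be the ideal of all $P$ with $Pg=0$. Let $\varepsilon\colon\Z[L]\to\mathbb{F}_p$ be the ring homomorphism sending every $X^v$ to $1$.

\emph{Choosing the character.} For $U\in\Z[L]$, every value of $Ug$ reduces to $\varepsilon(U)$ modulo $p$. So the multiplicatively closed set
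\[
\{mU: m\in\Z\setminus\{0\},\ \varepsilon(U)\ne0\}
\]
is disjoint from $\mathfrak a$. Choose a prime ideal $\mathfrak p\supseteq\mathfrak a$ that is also disjoint from it. Then $D=\Z[L]/\mathfrak p$ is a domain of characteristic zero, and $\varepsilon$ factors through $D$.

Let $\theta(v)\in D$ be the class of $X^v$. The finitely generated abelian group $\theta(L)$ is a product $T\times Z$, with $T$ finite and $Z$ torsion-free. Write $\theta(v)=\tau(v)\phi(v)$ accordingly. If $\zeta\in T$ has prime order $\ell$, then $1+\zeta+\dots+\zeta^{\ell-1}=0$ in $D$, and applying $\varepsilon$ gives $\ell=p$. Thus $T$ is a $p$-group. The subring of $D$ generated by $T$ lies in a number field, so it embeds in $\C$. This makes $\tau$ a character of $p$-power order.

\emph{Dilation.} Let $P\in\mathfrak a$ and $M=\max|g|\cdot\sum_v|P_v|$. If $\ell>M$ is prime, then $P^{(\ell)}g\equiv P^\ell g=0\pmod\ell$ and $|P^{(\ell)}g|\le M$. Hence $P^{(\ell)}\in\mathfrak a$. Since $P^{(\ell)}$ gives the same value of $M$, we may repeat this step. It follows that $P^{(t)}\in\mathfrak a$ for every positive $t$ coprime to $M!$.

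\emph{Removing the torsion-free part.} Put $h=|T|\cdot M!$. For every integer $s\ge0$ we have, in $D$,
\[
0=\theta\bigl(P^{(1+sh)}\bigr)=\sum_{z\in Z}c_z\,z\,(z^h)^s,\qquad\text{where}\quad c_z=\sum_{\phi(v)=z}P_v\,\tau(v).
\]
Only finitely many $z$ contribute, and the elements $z^h$ are distinct because $Z$ is torsion-free. The Vandermonde determinant shows that every $c_z$ is zero. Therefore $\tau(P)=\sum_zc_z=0$.
\end{proof}

To apply the lemma, let $F_{ik}=\sum_{j=1}^nX^{b^{ik}_j}$. The values of the functions $F_{ik}g$ are the sums of $g$ over the blocks of $L$. To a character $\theta$ we attach the $n\times n$ matrix $H=H(\theta)$ with entries $H_{ij}=\theta(e_{ij}-e_{in}-e_{nj}+e_{nn})$. Then $\theta(b^{ik}_j)=H_{ij}\overline{H_{kj}}$, and so
\begin{equation}\label{eq:rows}
\theta\bigl(F_{ik}^{(t)}\bigr)=\sum_{j=1}^n\bigl(H_{ij}\overline{H_{kj}}\bigr)^t.
\end{equation}
In particular, $\theta(F_{ik})=0$ for all $i<k$ if and only if $H(\theta)$ is a complex Hadamard matrix.

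\begin{prop}\label{prop:butson}
Let $d$ divide $n$, and suppose that $C\subset L$ meets every block of $L$ in exactly $n/d$ points. Then for each prime $p$ dividing $d$ there is a $\BH(n,p^a)$ for some $a\ge1$.
\end{prop}

\begin{proof}
The function $g=1-d\,\mathbf 1_C$ is congruent to $1$ modulo $p$, and $F_{ik}g=0$ for all $i<k$. Let $\tau$ be the character given by Lemma \ref{lem:key}. By \eqref{eq:rows}, $H(\tau)$ is a $\BH(n,p^a)$.
\end{proof}

\begin{thm}\label{thm:main}
Let $p$ be a prime dividing $n$. If a $\BH(n,p^a)$ exists for some $a\ge1$, then $m_p(G(n,r))\to m_p(K_n)$ as $r\to\infty$. If none exists, then $\liminf_{r\to\infty} m_p(G(n,r))>m_p(K_n)$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:transfer}(a), we must show that $L$ has a $p$-colouring balanced on every block if and only if some $\BH(n,p^a)$ exists. Given such a colouring, apply Proposition \ref{prop:butson} to one colour class, with $d=p$.

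Conversely, let $H=(\zeta^{h_{ij}})$ be a $\BH(n,p^a)$, where $\zeta$ is a primitive $p^a$-th root of unity. For $y\in L$, let $\lambda(y)\in\{0,\dots,p^a-1\}$ be the residue of $\sum h_{ij}y_{ij}$ modulo $p^a$. Give $y$ the colour $\lfloor\lambda(y)/p^{a-1}\rfloor$. For a block, consider the polynomial
\[
A(x)=\sum_{j=1}^nx^{\lambda(y+b^{ik}_j)}.
\]
It has degree less than $p^a$, and
\[
A(\zeta)=\zeta^{\lambda(y)-h_{in}+h_{kn}}\sum_jH_{ij}\overline{H_{kj}}=0.
\]
So $A$ is divisible by the minimal polynomial of $\zeta$:
\[
A(x)=\bigl(1+x^{p^{a-1}}+\dots+x^{(p-1)p^{a-1}}\bigr)U(x),\qquad \deg U<p^{a-1}.
\]
Hence each of the $p$ colours occurs exactly $U(1)$ times on the block.
\end{proof}

For the chromatic number we need to rule out Butson matrices. The next lemma is the known determinant obstruction (see \cite{delauney,winterhof}), and we include its short proof.

\begin{lem}\label{lem:norm}
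If $n$, $p$ and $q$ are as in $(*)$, then there is no $\BH(n,p^a)$ for any $a\ge1$.
\end{lem}

\begin{proof}
The determinant $\delta$ of such a matrix lies in $\Z[e^{2\pi\mathrm{i}/p^a}]$ and satisfies $\delta\bar\delta=n^n$. The group $(\Z/p^a\Z)^\times$ is cyclic and $q$ has even order in it, so $-1$ is a power of $q$ modulo $p^a$. Complex conjugation is thus a power of the Frobenius automorphism at $q$, and it fixes each prime ideal $\mathfrak q$ above $q$. Hence $\mathfrak q$ has even exponent in $\delta\bar\delta$. But $q$ is unramified and $n$ is odd, so $\mathfrak q$ has odd exponent in $n^n$.
\end{proof}

Proposition \ref{prop:butson} does not settle $n=6$, since a $\BH(6,4)$ and a $\BH(6,3)$ both exist. For this case we use a classification. A complex Hadamard matrix of order $6$ is \emph{regular} if, for all $i\ne k$, the six numbers $H_{ij}\overline{H_{kj}}$ split into three pairs of the form $\{z,-z\}$ or into two triples of the form $\{z,wz,w^2z\}$, where $w=e^{2\pi\mathrm{i}/3}$.

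\begin{thm}[Banica, Bichon and Schlenker, \cite{bbs}]\label{thm:bbs}
Up to permuting rows and columns and multiplying them by numbers of modulus one, every regular complex Hadamard matrix of order $6$ is one of the following:
\begin{enumerate}[{\normalfont (i)}]
\item Tao's matrix, which is a $\BH(6,3)$;
\item the matrix $\begin{pmatrix}\Phi&\Delta\Phi\\ \Phi&-\Delta\Phi\end{pmatrix}$ or its transpose, where $\Phi$ is the Fourier matrix of order $3$ and $\Delta$ is a diagonal unitary matrix;
\item Haagerup's matrix, with a parameter $z$ of modulus one,
\[
\begin{pmatrix}
1&1&1&1&1&1\\
1&-1&\mathrm{i}&\mathrm{i}&-\mathrm{i}&-\mathrm{i}\\
1&\mathrm{i}&-1&-\mathrm{i}&z&-z\\
1&\mathrm{i}&-\mathrm{i}&-1&-z&z\\
1&-\mathrm{i}&\bar z&-\bar z&\mathrm{i}&-1\\
1&-\mathrm{i}&-\bar z&\bar z&-1&\mathrm{i}
\end{pmatrix}.
\]
\end{enumerate}
\end{thm}

\begin{lem}\label{lem:six}
No subset of $L_6$ meets every block of $L_6$ exactly once.
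\end{lem}

\begin{proof}
Suppose that there is such a subset. The functions $f\colon L\to\{0,1\}$ with $F_{ik}f=1$ for all $i<k$ then form a non-empty compact set on which $L$ acts by translation. As $L$ is abelian, this set carries an invariant probability measure. Choose $f$ at random from that measure and put $g=1-6f$. Then $\E f(y)=1/6$ and $\E g(y)^2=5$ for all $y$, and $F_{ik}g=0$.

Apply Bochner's theorem to the positive definite function $v\mapsto\E[g(v)g(0)]$. It gives a positive measure $\mu$ of total mass $5$ on the characters of $L$ such that
\begin{equation}\label{eq:bochner}
\E\bigl[(Pg)(y)^2\bigr]=\int|\theta(P)|^2\,d\mu(\theta)\qquad(P\in\Z[L],\ y\in L).
\end{equation}

\emph{The matrix $H(\theta)$ is regular for $\mu$-almost every $\theta$.} Let $F=F_{ik}$. We have $F^{(5)}f\equiv F^5f=6^4\equiv1\pmod5$. Each value of $F^{(5)}f$ is therefore at least $1$, and it has expectation $1$. So $F^{(5)}g=0$ almost surely. By \eqref{eq:bochner}, $\theta(F)=\theta(F^{(5)})=0$ for almost every $\theta$.

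For such a $\theta$, put $z_j=\theta(b^{ik}_j)$, and let $\sigma_1,\dots,\sigma_6$ be the elementary symmetric functions of $z_1,\dots,z_6$. Since $|z_j|=1$, we have $\sigma_{6-j}=\sigma_6\overline{\sigma_j}$. Thus $\sigma_1=\sigma_5=0$, and Newton's identities give
\[
0=\sum_jz_j^5=-5\sigma_2\sigma_3.
\]
If $\sigma_3=0$, then $\prod_j(x-z_j)$ is a polynomial in $x^2$. If $\sigma_2=0$, then also $\sigma_4=0$, and it is a polynomial in $x^3$. These are the two cases in the definition of regularity.

\emph{An inequality for regular matrices.} Let $K$ be the matrix obtained by squaring each entry of $H$, and put
\[
S(H)=\sum_{i<k}\Bigl|\sum_jK_{ij}\overline{K_{kj}}\Bigr|^2=\tfrac12\bigl(\operatorname{tr}(KK^*KK^*)-216\bigr).
\]
This quantity is unchanged by transposition and by the operations in Theorem \ref{thm:bbs}. In case (i), $K=\overline H$ and $S=0$. For the displayed matrix in case (ii), the rows of $K$ are three orthogonal vectors, each occurring twice, so $S=3\cdot36=108$. In case (iii), with $s=z^2$, the rows of $K$ are
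\[
\begin{array}{ll}
(1,1,1,1,1,1),&(1,1,-1,-1,-1,-1),\\
(1,-1,1,-1,s,s),&(1,-1,-1,1,s,s),\\
(1,-1,\bar s,\bar s,-1,1),&(1,-1,\bar s,\bar s,1,-1).
\end{array}
\]
All fifteen inner products have modulus $2$, so $S=60$. Hence $S(H(\theta))\le108$ for almost every $\theta$.

\emph{Parity forces equality.} We have $F^{(2)}f\equiv F^2f=6\equiv0\pmod2$. Every value of $F^{(2)}g=6(1-F^{(2)}f)$ is thus an odd multiple of $6$. By \eqref{eq:rows} and \eqref{eq:bochner},
\[
\int S(H(\theta))\,d\mu(\theta)\ge15\cdot36=5\cdot108.
\]
Since $\mu$ has mass $5$, we get $S(H(\theta))=108$ almost everywhere. The element
\[
Q=\sum_{i<k}F_{ik}^{(2)}F_{ik}^{(-2)}-108\in\Z[L]
\]
satisfies $\theta(Q)=S(H(\theta))-108$. By \eqref{eq:bochner} and the countability of $L$, almost surely $Qg=0$.

\emph{The contradiction.} Fix an outcome $g$ with $Qg=0$. Its values are congruent to $1$ modulo $3$. Lemma \ref{lem:key} gives a character $\tau$ of $3$-power order with $\tau(Q)=0$ and $\tau(F_{ik})=0$ for all $i<k$. There is a Galois automorphism that squares every $3^a$-th root of unity, and applying it gives $\tau(F_{ik}^{(2)})=0$. But then $\tau(Q)=-108$.
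\end{proof}

\begin{thm}\label{thm:chromatic}
\leavevmode
\begin{enumerate}[{\normalfont (a)}]
\item If $n$ is a prime power and $r\ge n-1$, then $\chi(G(n,r))=n$.
\item If $n=6$ or $n$ satisfies $(*)$, then $\limsup_{r\to\infty}\alpha(G(n,r))/|G(n,r)|<1/n$, and so $\chi(G(n,r))>n$ for all large $r$. The odd numbers that fail $(*)$ have density zero.
\item If $n=6$, or $n=16^b-1$ with $b\ge1$ and $5\nmid b$, then $\chi(G(n,r))=n+1$ for all large $r$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part (a).} This follows from Proposition \ref{prop:basic}.

\emph{Part (b).} If the upper limit were at least $1/n$, Lemma \ref{lem:transfer}(b) would give a subset of $L$ meeting every block exactly once. For $n=6$ this contradicts Lemma \ref{lem:six}. Under $(*)$ it contradicts Proposition \ref{prop:butson}, with $d=n$, and Lemma \ref{lem:norm}. The bound on $\chi$ follows from $\chi(G)\ge|G|/\alpha(G)$.

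For the density statement, fix an odd prime $p$, and let $\mathcal Q$ be the set of odd primes that are quadratic non-residues modulo $p$. Each of them has even order modulo $p$, and $\sum_{q\in\mathcal Q}1/q$ diverges by Dirichlet's theorem. The integers in which no $q\in\mathcal Q$ has exponent exactly one have upper density at most
\[
\prod_{q\in\mathcal Q}\bigl(1-q^{-1}+q^{-2}\bigr)=0.
\]
So the odd multiples of $p$ that fail $(*)$ have density zero. Applying this to every odd prime $p\le x$ shows that the odd numbers failing $(*)$ have upper density at most $\prod_{p\le x}(1-1/p)$. This tends to zero as $x\to\infty$.

\emph{Part (c).} The number $16^b-1$ is divisible by $3$ and congruent to $15b$ modulo $25$. If $5\nmid b$, it satisfies $(*)$ with $p=3$ and $q=5$. In all the stated cases $n+1$ is a prime power, so part (b) and Proposition \ref{prop:basic} give the result.
\end{proof}

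We end with maximum cuts. The graph $G(n,1)$ is bipartite, by the sign of a permutation. In general the largest cut of $G(n,r)$ contains a proportion $1-m_2(G(n,r))$ of the edges.

\begin{prop}\label{prop:cut}
The formula
\[
\lim_{r\to\infty}\bigl(1-m_2(G(n,r))\bigr)=\Bigl\lfloor\frac{n^2}4\Bigr\rfloor\Big/\binom n2
\]
holds whenever $n$ or $n-1$ is an odd prime power. It holds for all $n\ge2$ if and only if for every even $n$ there is an $a\ge1$ such that a $\BH(n,2^a)$ exists.
\end{prop}

\begin{proof}
The right side is $1-m_2(K_n)$. For even $n$, Theorem \ref{thm:main} says that the formula holds exactly when some $\BH(n,2^a)$ exists.

Let $n$ be odd, and suppose that a $\BH(n+1,2^a)$ exists. By the proof of Theorem \ref{thm:main}, some $2$-colouring of $L_{n+1}$ splits every block in half. Embed $L_n$ in $L_{n+1}$ by adding a zero row and a zero column. Each block of $L_n$ becomes a block of $L_{n+1}$ with one point removed, so the colouring is balanced on it. Lemma \ref{lem:transfer}(a) gives the formula for $n$.

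This proves the equivalence. The first assertion follows because a $\BH(q+1,4)$ exists for every odd prime power $q$.
\end{proof}

\section*{Appendix}

The statements about $\chi$ in Theorem \ref{thm:chromatic} extend to unequal margins. A non-empty fiber of $n\times n$ tables with all margins at least $r$ contains a translate of $G(n,r)$, and the finite field colouring is proper on every fiber. So those statements hold for all fiber graphs of $n\times n$ tables that are sufficiently large in the sense of \cite{potka}.

The following example shows that linear colourings need not be optimal among proper colourings. Consider $3\times10$ tables with fixed large margins and the same moves. A proper linear colouring with ten colours would need a $3\times10$ matrix over $\Z/10\Z$ in which each difference of two rows lists all residues. Each difference would then have sum $5$. This is impossible, because one difference is the sum of the other two. Now let
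\begin{align*}
A&=\left(\begin{array}{cccccccccc}
0&0&0&0&0&0&0&0&0&0\\
0&1&2&3&4&2&3&4&0&1\\
0&1&4&4&1&0&2&3&3&2
\end{array}\right),\\
B&=\left(\begin{array}{cccccccccc}
0&0&0&0&0&0&0&0&0&0\\
1&0&0&0&0&2&2&2&3&2\\
3&0&0&2&2&1&0&2&0&2
\end{array}\right).
\end{align*}
In the difference of any two rows of $A$, each residue modulo $5$ occurs in exactly two columns. In these two columns, the difference of the corresponding rows of $B$ has entries that differ by $2$ modulo $4$. Hence
\[
u\longmapsto\Bigl(\,\sum A_{ij}u_{ij}\bmod5,\ \ \Bigl\lfloor\tfrac12\Bigl(\sum B_{ij}u_{ij}\bmod4\Bigr)\Bigr\rfloor\Bigr)
\]
is a proper colouring with ten colours. Thus the classical three-row argument, which excludes linear $n$-colourings for $n\equiv2\pmod4$ and $n>2$, does not extend to arbitrary colourings. We do not know whether $\chi(G(10,r))$ is $10$ or $11$ for large $r$.

\end{document}
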